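# Optimal High-Probability Neyman Regret for Adaptive Estimation of the Average Treatment Effect

Claude

*Autonomous unpublished manuscript*

## Abstract

An adaptive experiment can learn the variance-minimizing treatment allocation while it estimates the Average Treatment Effect (ATE). The Neyman regret measures the cost of this learning. For the Horvitz–Thompson estimator, Neopane, Ramdas and Singh bounded this cost, with probability $1-\delta$, by a quantity of order $(\log\log T+\log\frac1\delta)\log T$. This paper identifies the optimal bound. We analyze Smoothed Second Moment Tracking (SmoothSMT), which replaces clipping by pseudo-observations, and prove the finite sample guarantee

$$\kappa\big(\sqrt{\log T}+z_\delta\big)^2+O\big(\log\log T+\log\tfrac1\delta\big).$$

Here $\kappa$ is an explicit function of the second and fourth moments, and $z_\delta$ is the upper $\delta$-quantile of the standard normal law. For $1/T\le\delta\le1/2$, no algorithm can improve on the first term by more than $O(\log\log T)$ throughout a small neighborhood of any instance. Both the leading constant and the $\sqrt{\log T}$ correction are therefore optimal. Finally, we show that an additive dependence on $\log T$ and $\log\frac1\delta$ is impossible for algorithms that are not tuned to $\delta$.

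## 1 Introduction

Randomized experiments are the main tool for measuring the effect of a treatment, and their precision depends on how units are divided between treatment and control. The best division, the Neyman allocation, depends on the outcome distributions. These are rarely known in advance. When units arrive sequentially, the experimenter can learn the allocation along the way. The excess variance accumulated while doing so is the *Neyman regret* (Dai et al., 2023).

Neopane et al. (2024) studied this quantity for the Horvitz–Thompson estimator with independent bounded outcomes. They showed that their ClipSMT algorithm has regret $\widetilde O(\log T)$ with high probability. Later work obtained similar rates for other estimators and for fixed populations (Neopane et al., 2025; Noarov et al., 2025).

These results do not say how small the regret can be. In the bound for ClipSMT, $\log T$ is multiplied by $\log\log T+\log\frac1\delta$ and by an instance-dependent constant that has no matching lower bound. The behavior at high confidence matters because the regret is the excess predictable variance of the estimator, which enters martingale confidence intervals.

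In this paper we determine the optimal regret at a fixed confidence level up to an additive $O(\log\log T)$. The answer is

$$\kappa\log T+2\kappa z_\delta\sqrt{\log T},$$

with $\kappa$ defined in (2) below. Both terms remain exact when $\delta\to0$ with $\log\frac1\delta=o(\log T)$. The upper bound (Theorem 4) holds in finite samples and hides no problem parameters. The lower bound (Theorem 5) applies to all algorithms. We also obtain a bound that holds at all times simultaneously, and an expected regret of at most $\kappa\log T+O(1)$.

## 2 Related Works

Optimal allocation goes back to Neyman (1934). Its adaptive version has been studied asymptotically in clinical trials (Hu and Zhang, 2004) and in causal inference (Hahn et al., 2011; Kato et al., 2020; Cook et al., 2024).

The finite sample study of Neyman regret for the Horvitz–Thompson estimator began with the $\widetilde O(\sqrt T)$ bound of Dai et al. (2023) for fixed populations. The closest work to ours is Neopane et al. (2024). We use their model and their notion of regret. We also borrow their two-phase analysis and their idea of feeding a first bound on the allocation back into the arm counts. For fixed populations with outcomes jointly bounded away from zero, Noarov et al. (2025) obtain expected regret $O(h(T)^5\log T)$, where $h$ may diverge arbitrarily slowly. Zhou et al. (2026) give a private version of this result.

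A parallel line of work uses augmented estimators (Li et al., 2024; Neopane et al., 2025; Chen et al., 2025; Li and Simchi-Levi, 2026). It compares against a smaller variance and so studies a different regret, for which several of these papers prove lower bounds on the rate. We know of no earlier result identifying the optimal quantiles of the Neyman regret.

Several of our tools are classical. Pseudo-observations go back to Laplace, and inflating uncertain moment estimates is the optimism principle used by Carpentier and Munos (2011) and Neopane et al. (2025). Lai and Robbins (1979) found the logarithmic growth of cumulative squared error in stochastic approximation. The telescoping identity we use is standard in the theory of quadratic strong laws and their Gaussian fluctuations (Chaabane and Maaouia, 2000; Bercu, 2004). Our lower bound combines the packing argument of Rissanen (1984) with a hypothesis-testing converse in the style of Polyanskiy et al. (2010). Our impossibility results are related in spirit to those on regret tails in bandits (Salomon and Audibert, 2011; Fan and Glynn, 2021).

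Two features of the present problem require further work. The loss is unbounded, and the allocation that incurs the loss also controls how much information is collected.

## 3 Preliminaries

**Problem Setup.** An instance $\nu=(\nu(0),\nu(1))$ is a pair of distributions on $[0,1]$. The potential outcomes $(Y_t(0),Y_t(1))$ are i.i.d. across rounds with these marginals. In round $t$ the algorithm chooses an allocation $\pi_t\in(0,1)$ from the history $\mathcal F_{t-1}$. It draws $A_t\sim\mathrm{Bernoulli}(\pi_t)$, independently of the current potential outcomes, and observes $Y_t=Y_t(A_t)$. Any internal random seed is included in $\mathcal F_0$. We write

$$m_a=\sqrt{\mathbb E[Y(a)^2]},\qquad v_a=\operatorname{Var}\big(Y(a)^2\big),\qquad p_a=\frac{m_a}{m_0+m_1},$$

and assume $m_0,m_1>0$. No lower bound on them is known to the algorithm.

**Adaptive Estimation of the ATE.** The adaptive Horvitz–Thompson estimator of $\mathrm{ATE}=\mathbb E[Y(1)-Y(0)]$ is

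$$\frac1T\sum_{t=1}^TY_t\Big(\frac{A_t}{\pi_t}-\frac{1-A_t}{1-\pi_t}\Big).$$

Its $t$-th summand has conditional mean $\mathrm{ATE}$ and conditional variance $f(\pi_t)-\mathrm{ATE}^2$, where

$$f(\pi)=\frac{m_1^2}{\pi}+\frac{m_0^2}{1-\pi}.$$

The minimizer of $f$ is the Neyman allocation $\pi^\star=p_1$. In the upper bounds we label the arms so that $\pi^\star\le\frac12$. Our algorithm is symmetric in the labels.

**The Neyman Regret.** The Neyman regret is $R_T=\sum_{t=1}^T\big(f(\pi_t)-f(\pi^\star)\big)$. It is convenient to measure allocation errors on the log-odds scale. Put

$$D_t=\operatorname{logit}\pi_t-\operatorname{logit}\pi^\star,\qquad \pi_t(1)=\pi_t,\qquad \pi_t(0)=1-\pi_t.$$

Substituting $\pi_t/(1-\pi_t)=e^{D_t}m_1/m_0$ gives

$$f(\pi_t)-f(\pi^\star)=m_0m_1\big(e^{D_t}+e^{-D_t}-2\big),\qquad e^{-|D_t|}\le\frac{\pi_t(a)}{p_a}\le e^{|D_t|}.\tag{1}$$

**The Difficulty of an Instance.** Define

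$$\sigma^2=\sum_{a\in\{0,1\}}\frac{v_a}{4p_am_a^4},\qquad \kappa=\kappa(\nu)=m_0m_1\sigma^2,\qquad B=\max_a\frac1{p_am_a^2}.\tag{2}$$

Since $v_a\le m_a^2\le1$, we have

$$\sigma^2\le\frac B2,\qquad m_0m_1B\le(\pi^\star)^{-2},\qquad \kappa\le\min\Big\{\frac1{2(\pi^\star)^2},\ \max_a\frac{v_a}{m_a^4}\Big\}.\tag{3}$$

**Notation.** Let $N_t(a)=\sum_{s\le t}\mathbf 1\{A_s=a\}$ and $S_t(a)=\sum_{s\le t}Y_s^2\mathbf 1\{A_s=a\}$. We write $\bar\Phi$ for the standard normal tail and define $z_\delta$ by $\bar\Phi(z_\delta)=\delta$. The letter $C$ denotes a universal constant whose value may change between occurrences. Under $\mathbb P_\nu$, regret is always computed for the instance $\nu$.

## 4 Algorithm

This section describes SmoothSMT, bounds its regret, and states the matching lower bounds. All longer proofs are in the appendices.

### 4.1 The SmoothSMT Algorithm

The empirical Neyman allocation can starve an arm whose first outcomes happen to be small. ClipSMT prevents this with a deterministic floor on the allocation. We instead give each arm $b$ pseudo-observations equal to one. An arm that has been sampled little then has an inflated estimate, which causes it to be sampled more.

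> **Algorithm 1: SmoothSMT**
>
> **Input:** a real number $b\ge1$.
>
> For $t=1,2,\dots$:
>
> 1. For each arm, compute $\displaystyle \hat m_{t-1}(a)=\sqrt{\frac{b+S_{t-1}(a)}{b+N_{t-1}(a)}}$.
> 2. Set $\displaystyle \pi_t=\frac{\hat m_{t-1}(1)}{\hat m_{t-1}(0)+\hat m_{t-1}(1)}$.
> 3. Draw $A_t\sim\mathrm{Bernoulli}(\pi_t)$ and observe $Y_t$.

The pseudo-observations affect only the allocation, so the ATE estimate remains unbiased.

### 4.2 Understanding the Finite Sample Behavior of SmoothSMT

Fix $L\ge1$, a confidence parameter used only in the analysis. Let

$$\tau_0=\frac{B(b+L)^2}{b},\qquad \tau=\lceil K\tau_0\rceil,\qquad \epsilon_t=(\tau/t)^{2/5},$$

where $K\ge1$ is a universal constant chosen in the proof of Lemma 2. We call the first $\tau$ rounds the *smoothing phase* and the remaining rounds the *concentration phase*.

Individual allocations in the smoothing phase may be far from $\pi^\star$. The first lemma bounds their total effect. By (1), it controls both the regret and the sampling rates.

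**Lemma 1.** *With probability at least $1-Ce^{-L}$, for all $t\ge1$,*

$$\sum_{s\le t}e^{|D_s|}\le C(t+\tau_0).$$

An exact constant requires more than a bound on the size of $D_t$, so we approximate $D_t$ by a martingale average. Define

$$X_t(a)=\frac{\mathbf 1\{A_t=a\}}{p_a}\Big(\frac{Y_t^2}{m_a^2}-1\Big),\qquad X_t=\frac{X_t(1)-X_t(0)}2,$$

$$M_t=\sum_{s\le t}X_s,\qquad u_t=\frac{M_{t-1}}t.$$

Both $X_t(a)$ and $X_t$ are martingale differences bounded in absolute value by $B$.

**Lemma 2.** *With probability at least $1-Ce^{-L}$, for all $t>\tau$,*

$$|D_t|\le\epsilon_t,\qquad |u_t|\le\epsilon_t,\qquad |D_t-u_t|\le C\epsilon_t^2.$$

The envelope $\epsilon_t$ is used only for error terms. Its exponent is below $1/2$, which avoids iterated logarithms. It is also above $1/3$, which gives

$$\sum_{t>\tau}\epsilon_t^3\le5\tau.\tag{4}$$

### 4.3 Bounding the Neyman Regret

We first reduce the regret to a deterministic term and a single martingale. Let

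$$Q_t=\sum_{\tau<s\le t}u_s^2,\qquad \xi_t=u_tX_t\,\mathbf 1\{t>\tau,\ |u_t|\le\epsilon_t,\ |D_t|\le\epsilon_t\},$$

$$W_t=\sum_{s\le t}\xi_s,\qquad V_t=\sum_{s\le t}\mathbb E[\xi_s^2\mid\mathcal F_{s-1}].$$

The indicator is predictable, so $W$ is a martingale.

**Lemma 3.** *With probability at least $1-Ce^{-L}$, the conclusions of Lemmas 1 and 2 hold and, for all $t\ge1$,*

$$R_t\le m_0m_1(Q_t+C\tau),\qquad Q_t\le\sigma^2\log t+2W_t+C\tau,\qquad |V_t-\sigma^2Q_t|\le10\sigma^2\tau.$$

The increments of $W$ decay polynomially, which makes $W$ very close to Gaussian. This leads to the main result.

**Theorem 4.** *On every instance, SmoothSMT has the following guarantees.*

*(a) Let $T\ge4$, $\delta\in(0,\frac12]$ and $\ell=\log\log T+\log\frac1\delta$. For every $b\ge1$, with probability at least $1-\delta$,*

$$R_T\le\kappa\big(\sqrt{\log T}+z_\delta\big)^2+\frac{C}{(\pi^\star)^2}\Big(b+\frac{\ell^2}b\Big).$$

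*In particular, for $b=\ell$ the last term is at most $C\ell/(\pi^\star)^2$.*

*(b) Let $\delta\in(0,\frac12]$, $\eta\in(0,1]$ and $b=\log(e/\delta)$. With probability at least $1-\delta$, simultaneously for all $T\ge1$,*

$$R_T\le(1+\eta)\,\kappa\log T+\frac{C\log(e/\delta)}{\eta\,(\pi^\star)^2}.$$

*(c) For every $b\ge1$ and $T\ge1$,*

$$\mathbb E[R_T]\le\kappa\log T+\frac{Cb}{(\pi^\star)^2}.$$

Parts (b) and (c) need no knowledge of the horizon. Since $\mathbb E[R_T]/T^2$ is exactly the excess variance over the Neyman allocation, part (c) also bounds the mean squared error.

### 4.4 Matching Lower Bounds

No positive lower bound can hold at a single instance, because an algorithm may always play that instance's Neyman allocation. We therefore consider small perturbations. For $\nu$ with $\kappa(\nu)>0$ and small $|\theta|$, define

$$d\nu_\theta(a)=(1+\theta\psi_a)\,d\nu(a),\qquad \psi_a(y)=\frac{2a-1}{2p_a\sigma^2}\Big(\frac{y^2}{m_a^2}-1\Big).\tag{5}$$

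Each $\psi_a$ is bounded and centered, so $\nu_\theta$ is an instance. It has the same support as $\nu$.

**Theorem 5.** *Fix $\nu$ with $\kappa(\nu)>0$ and fix $\delta_0\in(0,1)$. There is a $T_0$ with the following property. Let $T\ge T_0$ and $\delta\in(0,\delta_0]$, put $\Lambda=\log(T/\delta)$, and suppose $\Lambda^{14}\le T$. Then every algorithm, even one that knows $\nu$, $T$ and $\delta$, satisfies*

$$\mathbb P_{\nu_\theta}\Big(R_T>\kappa(\nu_\theta)\big(\sqrt{\log T-14\log\Lambda}+z_\delta\big)^2\Big)>\delta$$

*for all $\theta\in[-\Lambda^{-3},\Lambda^{-3}]$ outside a set of relative Lebesgue measure at most $1/\Lambda$.*

To compare the two theorems, let $q_{T,\delta}(\nu)$ be the infimum of those $x$ for which some algorithm achieves $\mathbb P_{\nu_\theta}(R_T>x)\le\delta$ for all $|\theta|\le\Lambda^{-3}$.

**Corollary 6.** *Suppose $\kappa=\kappa(\nu)>0$. There is a constant $C_\nu$ such that, for all large $T$ and all $\delta\in[1/T,1/2]$,*

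$$-C_\nu\log\log T\ \le\ q_{T,\delta}(\nu)-\kappa\big(\sqrt{\log T}+z_\delta\big)^2\ \le\ C_\nu\Big(\log\log T+\log\frac1\delta\Big).$$

*The upper bound is attained by SmoothSMT, which does not know $\nu$.*

*Proof.* The moments of $\nu_\theta$ are affine in $\theta$, so $\kappa(\nu_\theta)=\kappa+O(\Lambda^{-3})$ on the interval. In the stated range, $\log T\le\Lambda\le2\log T$ and $0\le z_\delta\le\sqrt{2\log T}$. Subtracting $14\log\Lambda$ under the square root therefore changes the square by $O(\log\log T)$. Now apply Theorem 4(a) with $b=\ell$, and Theorem 5. ∎

If $\delta\le\frac14$ and $\log\frac1\delta=o(\log T)$, the error in Corollary 6 is $o(z_\delta\sqrt{\log T})$. Both terms of $\kappa\log T+2\kappa z_\delta\sqrt{\log T}$ are then exact. Taking a fixed $\delta$ close to one in Theorem 5 shows that the constant $\kappa$ in Theorem 4(c) is also optimal.

The last result explains why the algorithm is tuned to $\delta$, and why the remainder in Theorem 4 is not proportional to $\kappa$.

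**Proposition 7.**

*(a) No algorithm that is independent of $\delta$ admits finite constants $K_\nu$ such that*

$$\mathbb P_\nu\big(R_T>K_\nu\log(T/\delta)\big)\le\delta$$

*for all Bernoulli instances $\nu$, all $T$ and all $\delta\le\frac12$. This remains true if the algorithm knows $T$.*

*(b) Fix $\rho,K_0>0$. No sequence of algorithms, indexed by $T$, satisfies*

$$\mathbb P_\nu\big(R_T>K_0\,\kappa(\nu)\log T\big)\le T^{-\rho}\quad\text{for all large }T$$

*at every instance with $\kappa(\nu)>0$.*

Thus $\kappa(\sqrt{\log T}+z_\delta)^2$ is attainable at all such instances, up to a factor $1+o(1)$, when $\log\frac1\delta=o(\log T)$. For $\delta=T^{-\rho}$, it is not attainable at all of them within any constant factor.

### 4.5 Comparisons with Prior Work

**Comparison with Neopane et al. (2024).** The bound derived for ClipSMT has the form

$$c_1(\nu,\delta)+c_2(\nu)\Big(\log\log T+\log\frac1\delta\Big)\log T.$$

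Theorem 4 turns the product into a sum and replaces the coefficient of $\log T$ by the optimal one. A change of algorithm is needed for this. ClipSMT does not use $\delta$, so Proposition 7(a) excludes an additive bound for it.

Their theorem is summarized as $\widetilde O((\pi^\star)^{-1}\log T)$, which may look better in $\pi^\star$ than (3). That notation must be read as hiding further dependence on the moments. For Bernoulli arms with means at most $\frac12$, we have $v_a\ge m_a^2/2$, and so $\kappa\ge1/(16(\pi^\star)^2)$. Theorem 5 then rules out a uniform coefficient of order $1/\pi^\star$ for every algorithm. In the other direction, (3) shows that $\kappa$ stays bounded as $\pi^\star\to0$ whenever the ratios $v_a/m_a^4$ do.

**Comparison with Noarov et al. (2025) and Neopane et al. (2025).** For i.i.d. outcomes, Theorem 4(c) improves the expected regret $O(h(T)^5\log T)$ of Noarov et al. to $\kappa\log T+O(1)$. It also needs no lower bound on individual outcomes. Their result covers fixed populations, which ours does not. The logarithmic bound of Neopane et al. (2025) concerns the augmented estimator, and neither implies nor follows from ours.

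## 5 Conclusion

For the adaptive Horvitz–Thompson estimator, we determined the optimal Neyman regret at fixed confidence up to an additive $O(\log\log T)$. A plug-in rule with pseudo-observations attains it without any knowledge of the instance.

We did not optimize the universal constants, and the exact third-order term remains open. It would also be useful to obtain equally precise results for augmented estimators and for more than two arms, where the estimation error that drives the regret is multidimensional.

## Appendix A. Analysis of SmoothSMT

### A.1 Preliminaries

The definition of $\tau$ and (3) give

$$\tau\ge KB(b+L),\qquad m_0m_1\tau\le\frac{C}{(\pi^\star)^2}\Big(b+\frac{L^2}b\Big).\tag{6}$$

The conditional variance of $X_t$ is

$$\sigma_t^2:=\mathbb E[X_t^2\mid\mathcal F_{t-1}]=\sum_a\frac{\pi_t(a)}{p_a}\cdot\frac{v_a}{4p_am_a^4}.$$

By (1),

$$\sigma_t^2\le e^{|D_t|}\sigma^2,\qquad\text{and}\qquad |\sigma_t^2-\sigma^2|\le2|D_t|\sigma^2\ \text{ when }|D_t|\le1.\tag{7}$$

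We use three standard facts about the normal law:

- The hazard rate $-(\log\bar\Phi)'$ is positive and increasing, and equals $\sqrt{2/\pi}$ at zero.
- For $\delta\le\frac12$, we have $z_\delta^2\le2\log\frac1\delta$.
- For all real $z$, we have $\bar\Phi(z)e^{z^2/2}\ge1/(C(1+|z|))$.

The concentration results, Lemmas 9–11, are in Appendix C.

### A.2 Bounding the Neyman Regret (Theorem 4)

Let $\mathcal E$ be the event of Lemma 3.

**Part (a).** Put $z=z_\delta+(\log T)^{-1/2}$. We claim that, with probability at least $1-\bar\Phi(z)-C_0e^{-L}$ for a universal $C_0\ge1$, the event $\mathcal E$ holds and

$$Q_T\le\sigma^2\log T+2z\sigma^2\sqrt{\log T}+C(z^2\sigma^2+\tau).\tag{8}$$

If $\sigma=0$, then $Q_T=0$ almost surely. We therefore assume $\sigma>0$.

For $t>\tau$ we have $|\xi_t|\le B\epsilon_t$, and (7) gives $\mathbb E[\xi_t^2\mid\mathcal F_{t-1}]\le2B\epsilon_t^2$. By (4), Lemma 11 applies with

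$$c_t=B\epsilon_t\mathbf 1\{t>\tau\},\qquad c=B,\qquad H=10\tau/B\ge L.$$

Fix a number $x>0$ and take $r=\sigma^2x$ in that lemma. Outside an event of probability at most $\bar\Phi(z)+4e^{-L}$,

$$|V_t-\sigma^2x|\le B^2\quad\Longrightarrow\quad W_t\le z\sigma\sqrt x+30\tau\qquad\text{for all }t.\tag{9}$$

Suppose that $\mathcal E$ and (9) hold and that $V_T\ge\sigma^2x$. Let $t\le T$ be the first round with $V_t\ge\sigma^2x$. The increments of $V$ are at most $B^2$, so (9) applies at this round. Lemma 3 then gives

$$x\le Q_t+10\tau\le\sigma^2\log T+2z\sigma\sqrt x+C_1\tau,$$

where $C_1>0$ is universal. This inequality is false for the choice

$$x=\Big(z\sigma+\sqrt{z^2\sigma^2+\sigma^2\log T+2C_1\tau}\Big)^2.$$

For this $x$ we must therefore have $V_T<\sigma^2x$, and hence $Q_T\le x+10\tau$. Expanding the square proves (8).

The hazard rate bound gives $\bar\Phi(z_\delta+y)\le\delta e^{-y\sqrt{2/\pi}}\le\delta(1-y/2)$ for $y\in[0,1]$. Choose $L=\log(2C_0\sqrt{\log T}/\delta)$, so that the total failure probability is at most $\delta$. Then $1\le L\le C\ell$ and $z^2\le CL$, whence $z^2\sigma^2\le C\tau$. Thus (8) becomes

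$$Q_T\le\sigma^2\big(\sqrt{\log T}+z_\delta\big)^2+C\tau.$$

The first inequality of Lemma 3 and (6) finish the proof.

**Part (b).** Let $\lambda=\eta/(4B)$. Since $|\lambda\xi_t|\le1$ and $e^y\le1+y+y^2$ for $|y|\le1$, the process $\exp(\lambda W_t-\lambda^2V_t)$ is a supermartingale. By Ville's inequality, with probability at least $1-e^{-L}$ we have $W_t\le\lambda V_t+L/\lambda$ for all $t$. On $\mathcal E$, this implies

$$Q_t\le\sigma^2\log t+\frac\eta4(Q_t+10\tau)+\frac{8BL}\eta+C\tau.$$

Rearranging gives $Q_t\le(1+\eta)\sigma^2\log t+C\tau/\eta$. Take $L=\log(C/\delta)$, which is at most a universal multiple of $b$, and apply Lemma 3 and (6).

**Part (c).** Define

$$W_t^\circ=\sum_{s\le t}u_sX_s\mathbf 1\{|u_s|\le1\}.$$

This martingale has mean zero and does not depend on $L$. On $\mathcal E$ we have $W_T=W_T^\circ-W^\circ_{T\wedge\tau}$. By Lemma 1 and (7), the predictable variation of $W^\circ$ up to time $\tau$ is at most $CB\tau$ on $\mathcal E$. Lemma 10 therefore gives $|W^\circ_{T\wedge\tau}|\le C\tau$, apart from a further event of probability at most $2e^{-L}$. Hence, for every $L\ge1$,

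$$\mathbb P\Big(R_T-\kappa\log T-2m_0m_1W_T^\circ>\frac C{(\pi^\star)^2}\Big(b+\frac{L^2}b\Big)\Big)\le Ce^{-L}.$$

Integrating this tail bound and using $\mathbb E[W_T^\circ]=0$ proves the claim. ∎

**Proof of Lemma 3.** Work on the events of Lemmas 1 and 2. By (1) and Lemma 1, the first $\tau$ rounds cost at most $Cm_0m_1\tau$. For $s>\tau$, Lemma 2 gives

$$e^{D_s}+e^{-D_s}-2\le D_s^2+D_s^4\le u_s^2+C\epsilon_s^3.$$

Summing and using (4) proves the first inequality.

On the same events, $\xi_s=u_sX_s$ for all $s>\tau$. By (7) and (4),

$$|V_t-\sigma^2Q_t|\le2\sigma^2\sum_{s>\tau}\epsilon_s^3\le10\sigma^2\tau,$$

which is the third inequality.

The second inequality is trivial for $t\le\tau$. For $s>\tau$ we use the identity

$$\frac{M_s^2}s-\frac{M_{s-1}^2}{s-1}=-\frac{M_{s-1}^2}{s(s-1)}+2u_sX_s+\frac{X_s^2}s.$$

Since $M_{s-1}^2/(s(s-1))\ge u_s^2$, summing yields

$$Q_t\le\frac{M_\tau^2}\tau+2W_t+\sum_{\tau<s\le t}\frac{\sigma_s^2}s+\sum_{\tau<s\le t}\frac{X_s^2-\sigma_s^2}s.$$

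The first term is at most $4\tau$, because $|u_{\tau+1}|\le1$. By (7), the first sum is at most

$$\sigma^2\log t+2\sigma^2\sum_{s>\tau}\frac{\epsilon_s}s\le\sigma^2\log t+5\sigma^2.$$

The last sum is a martingale with increments bounded by $B^2/\tau$. On our events, its predictable variation is at most $CB^3/\tau$. By Lemma 10 and $BL\le\tau$, it is at most $CB$ for all $t$, apart from an event of probability at most $2e^{-L}$. Since $\sigma^2\le B\le\tau$, the second inequality follows. ∎

### A.3 Smoothing Phase

**Proof of Lemma 1.** Apply Lemma 9 to $\mathbf 1\{A_t=a\}$. Apply it also to $Y_t^2\mathbf 1\{A_t=a\}$, this time conditioning on both $\mathcal F_{t-1}$ and $A_t$. With probability at least $1-8e^{-L}$, for both arms and all $t$,

$$N_t(a)\ge\frac12\sum_{s\le t}\pi_s(a)-L,\qquad \frac12N_t(a)m_a^2-L\le S_t(a)\le2N_t(a)m_a^2+L.\tag{10}$$

The rest of the proof is deterministic on this event. Put

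$$h=b+L,\qquad \gamma=\sqrt{h/b},\qquad G_a(n)=\sqrt{\frac{h+nm_a^2}{b+n}},$$

so that $\tau_0=Bh\gamma^2$. The function $G_a$ is nonincreasing and is at least $m_a$.

*Step 1: bounds on the estimates.* Write $N=N_t(a)$ and $S=S_t(a)$. By (10), we have $b+S\le2(h+Nm_a^2)$ and $h+Nm_a^2\le3h+2S\le3\gamma^2(b+S)$. Therefore

$$\frac{m_a}{\sqrt3\,\gamma}\le\frac{G_a(N)}{\sqrt3\,\gamma}\le\hat m_t(a)\le\sqrt2\,G_a(N).\tag{11}$$

Since $S\le N$, we also have

$$\hat m_t(a)^2\le\frac{h+S}{h+N}\le2m_a^2+\frac{2h}{h+N}.\tag{12}$$

*Step 2: neither arm is starved.* Let $a'=1-a$, and suppose that $n=N_{s-1}(a)\le N_{s-1}(a')$. By (11) and monotonicity,

$$\frac{\hat m_{s-1}(a')}{\hat m_{s-1}(a)}\le\sqrt6\,\gamma\,\frac{G_{a'}(n)}{G_a(n)}\le\sqrt6\,\gamma\max\Big\{1,\frac{m_{a'}}{m_a}\Big\}\le\frac{\sqrt6\,\gamma}{p_a}.$$

Thus $\pi_s(a)\ge p_a/(4\gamma)$ in every such round.

If $N_t(a)<t/4$, then every round $s$ with $t/2\le s-1<t$ is of this kind, and there are at least $(t-1)/2$ of them. In that case (10) gives $N_t(a)\ge p_a(t-1)/(16\gamma)-L$. Whether or not $N_t(a)<t/4$, we conclude that

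$$h+N_t(a)\ge\frac{p_at}{16\gamma}.\tag{13}$$

*Step 3: late rounds.* Let $t_1=128\gamma hB$. For $t\ge t_1$, (13) gives $h+N\ge8h/m_a^2$. Hence $Nm_a^2\ge7h$ and $N\ge b$. By (10) and (12),

$$\frac{m_a^2}6\le\frac S{2N}\le\hat m_t(a)^2\le3m_a^2.$$

Since

$$e^{D_{t+1}}=\frac{\hat m_t(1)/m_1}{\hat m_t(0)/m_0},\tag{14}$$

it follows that $e^{|D_{t+1}|}\le5$.

*Step 4: early rounds.* For any $s\ge1$, (13) gives $h+N_{s-1}(a)\ge\frac12(h+N_s(a))\ge p_as/(32\gamma)$. So (12) implies

$$\frac{\hat m_{s-1}(a)}{m_a}\le\sqrt2+\sqrt{t_1/s}.$$

Combining this with (14) and the lower bound in (11),

$$\sum_{s\le\lceil t_1\rceil}e^{|D_s|}\le\sqrt3\,\gamma\sum_{s\le\lceil t_1\rceil}\big(\sqrt2+\sqrt{t_1/s}\big)\le C\gamma t_1\le C\tau_0.$$

Steps 3 and 4 prove the lemma. ∎

### A.4 Concentration Phase

**Proof of Lemma 2.** Work on the event (10), so that $\sum_{s\le t}e^{|D_s|}\le Ct$ for all $t\ge\tau$. Until $K$ is fixed in Step 2, the constants $C$ do not depend on $K$.

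*Step 1: four martingales.* For each arm let

$$M_t(a)=\sum_{s\le t}X_s(a),\qquad J_t(a)=\sum_{s\le t}\frac{\mathbf 1\{A_s=a\}-\pi_s(a)}{p_a}.$$

Their increments are bounded by $B$. By (1), their conditional variances are at most $Be^{|D_s|}$. Their predictable variations are therefore at most $CBt$ for $t\ge\tau$.

For each $k\ge0$, apply Lemma 10 with $x=L+k$ and $v=CB2^{k+1}\tau$. The failure probabilities sum to at most $Ce^{-L}$. By (6), $B(L+k)/(2^k\tau)\le(1+k)/(K2^k)\le1$. Hence, for $2^k\tau\le t\le2^{k+1}\tau$,

$$\frac{|M_t(a)|+|J_t(a)|}t\le C\sqrt{\frac{1+k}{K2^k}}\le\frac{C\epsilon_t}{\sqrt K}.\tag{15}$$

*Step 2: a first bound on the allocation.* Let $t\ge\tau$. Cauchy–Schwarz gives $\sum_{s\le t}e^{-|D_s|}\ge t/C$. Also, $L\le p_at/K$ by (6). For large $K$, (1) and (10) then imply

$$n_t(a):=\frac{b+N_t(a)}{p_at}\ge\frac1C.$$

The definition of $\hat m_t(a)$ gives the identity

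$$\frac{\hat m_t(a)^2}{m_a^2}-1=\frac1{n_t(a)}\Big(\frac{M_t(a)}t+\frac{b(m_a^{-2}-1)}{p_at}\Big).\tag{16}$$

The second term in the parentheses is nonnegative and at most $bB/t\le\epsilon_t^2/K$.

Now fix $K$ so large that both (16) and $M_t(a)/t$ have absolute value at most $\epsilon_t/4$. Then (14) gives $|D_{t+1}|\le\epsilon_t/3\le\epsilon_{t+1}$. Likewise, $|u_{t+1}|\le\epsilon_t/4\le\epsilon_{t+1}$.

*Step 3: refinement.* Insert this bound on the allocation into the counts. By (1), Lemma 1 and (15),

$$|n_t(a)-1|\le\frac1t\Big(\frac b{p_a}+|J_t(a)|+\sum_{s\le t}\big(e^{|D_s|}-1\big)\Big)\le\frac Ct\Big(\tau+t\epsilon_t+\sum_{\tau<s\le t}\epsilon_s\Big)\le C\epsilon_t.$$

So (16) differs from $M_t(a)/t$ by at most $C\epsilon_t^2$. Take logarithms in (14), and use $|\log(1+y)-y|\le y^2$ for $|y|\le\frac14$. This gives $|D_{t+1}-M_t/t|\le C\epsilon_t^2$.

Finally, $|M_t/t-u_{t+1}|\le\epsilon_t/t\le\epsilon_t^2$ and $\epsilon_t\le2\epsilon_{t+1}$. Hence $|D_{t+1}-u_{t+1}|\le C\epsilon_{t+1}^2$. ∎

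## Appendix B. Analysis of the Lower Bounds

### B.1 The Local Lower Bound (Theorem 5)

We construct one auxiliary law, under which the outcomes always agree with the algorithm's current allocation. Small regret under $\nu_\theta$ makes this law hard to distinguish from the true one. A packing argument shows that this can happen for only a few values of $\theta$.

In this subsection, implied constants depend only on $\nu$ and $\delta_0$, and $T$ is large. The symbols $m_a,p_a,\sigma,\kappa$ refer to $\nu$, and $\mathbb P_\theta$ means $\mathbb P_{\nu_\theta}$. We reuse $\xi_t,W_t,V_t$ for a new martingale. Put

$$w=\Lambda^{-3},\qquad \beta=\sqrt{\log T-14\log\Lambda},\qquad r=\big(\beta+z_\delta+1/\Lambda\big)^2.$$

Both $\beta$ and $|z_\delta|$ are $O(\sqrt\Lambda)$. Moreover $\beta+z_\delta\ge0$. This is clear for $\delta\le\frac12$, and for $\frac12<\delta\le\delta_0$ it holds because $z_\delta$ is bounded while $\beta\to\infty$.

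For $|\theta|\le w$, let $\rho_t(\theta)$ be the regret of the allocation $\pi_t$ on the instance $\nu_\theta$. Define

$$E_\theta=\Big\{\sum_{t\le T}\rho_t(\theta)\le\kappa(\nu_\theta)(\beta+z_\delta)^2\Big\}.$$

We must show that $\{\theta\in[-w,w]:\mathbb P_\theta(E_\theta)\ge1-\delta\}$ has measure at most $2w/\Lambda$.

*Step 1: allocations as estimates.* Let $g(\theta)$ be the logit of the Neyman allocation of $\nu_\theta$. The second moment of $\nu_\theta(a)$ is

$$m_a^2\Big(1+\frac{(2a-1)\,\theta\,v_a}{2p_a\sigma^2m_a^4}\Big).$$

Thus $g$ is smooth near zero, and $g'(0)=\sum_av_a/(4p_a\sigma^2m_a^4)=1$. Define the predictable estimate $\hat\theta_t\in[-w,w]$ by letting $g(\hat\theta_t)$ be the projection of $\operatorname{logit}\pi_t$ onto $[g(-w),g(w)]$.

Fix $\theta\in[-w,w]$ and put $d_t=|\operatorname{logit}\pi_t-g(\theta)|$. Using $y\le e^y(1-e^{-y})$ at $y=\min\{d_t,2w\}$, we obtain

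$$|\hat\theta_t-\theta|\le(1+O(w))\min\{d_t,2w\}\le(1+O(w))(1-e^{-d_t}).$$

By (1), $\rho_t(\theta)=(1+O(w))\,m_0m_1e^{d_t}(1-e^{-d_t})^2$. Therefore

$$\frac{e^{d_t}(\hat\theta_t-\theta)^2}{\sigma^2}\le(1+O(w))\frac{\rho_t(\theta)}\kappa.\tag{17}$$

The factor $e^{d_t}$ will account for any information gained by departing from the Neyman allocation.

*Step 2: the auxiliary law and packing.* Let $\widetilde{\mathbb P}$ be the law of the interaction when $Y_t$ is drawn from $\nu_{\hat\theta_t}(A_t)$ in each round. This law does not depend on $\theta$.

On $E_\theta$, (17) gives $\sum_{t\le T}(\hat\theta_t-\theta)^2=O(\Lambda)$. So $\theta$ lies within $O(\sqrt{\Lambda/T})$ of the statistic $T^{-1}\sum_{t\le T}\hat\theta_t$. By Fubini's theorem,

$$\int_{-w}^w\widetilde{\mathbb P}(E_\theta)\,d\theta=O\big(\sqrt{\Lambda/T}\big).\tag{18}$$

*Step 3: regret controls the likelihood ratio.* On $\mathcal F_t$, the density of $\widetilde{\mathbb P}$ with respect to $\mathbb P_\theta$ is $Z_t=\prod_{s\le t}(1+\eta_s)$, where

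$$\eta_s=\frac{(\hat\theta_s-\theta)\,\psi_{A_s}(Y_s)}{1+\theta\,\psi_{A_s}(Y_s)}.$$

Under $\mathbb P_\theta$, the $\eta_s$ are martingale differences of size $O(w)$. We have $\sum_ap_a\int\psi_a^2\,d\nu(a)=\sigma^{-2}$, and (1) gives $\pi_s(a)/p_a\le e^{d_s+O(w)}$. Together with (17), these imply

$$\mathbb E_\theta[\eta_s^2\mid\mathcal F_{s-1}]\le(1+O(w))\frac{\rho_s(\theta)}\kappa,\qquad s\le T.\tag{19}$$

After round $T$, append independent signs $O_s\in\{-1,1\}$ that have mean $0$ under $\mathbb P_\theta$ and mean $w$ under $\widetilde{\mathbb P}$. The product formula for $Z_t$ remains valid with $\eta_s=wO_s$ for $s>T$.

Write $\log(1+\eta_s)=\xi_s-k_s$, where $k_s$ is predictable and $\xi_s$ is a $\mathbb P_\theta$-martingale difference. Let $\omega_s$ be the conditional variance of $\xi_s$. Taylor's theorem gives

$$|\xi_s|=O(w),\qquad \omega_s=(1+O(w))\,\mathbb E_\theta[\eta_s^2\mid\mathcal F_{s-1}],\qquad k_s=(1+O(w))\frac{\omega_s}2.$$

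Put $W_t=\sum_{s\le t}\xi_s$ and $V_t=\sum_{s\le t}\omega_s$, and let $t^*$ be the first time at which $V_t\ge r$. The appended signs make $t^*$ a bounded stopping time. Since $V_{t^*}=r+O(w^2)$ and $wr=o(1)$,

$$\log Z_{t^*}\ge W_{t^*}-\frac r2-1.\tag{20}$$

On $E_\theta$, (19) and $\kappa(\nu_\theta)=(1+O(w))\kappa$ give

$$\sqrt{V_T}\le\beta+z_\delta+O(w\sqrt\Lambda)<\sqrt r.$$

Thus $t^*>T$ on $E_\theta$, and consequently $E_\theta\in\mathcal F_{t^*}$.

*Step 4: change of measure.* Let $\zeta=z_\delta-1/\Lambda$. Apply Lemma 11 to the differences $-\xi_t\mathbf 1\{t\le t^*\}$ with

$$c_t=O(w),\qquad c=1/\Lambda,\qquad H=2\Lambda,\qquad z=-\zeta.$$

Its hypothesis holds because $\sum_{t\le t^*}c_t^2\omega_t=O(\Lambda^{-5})\le c^4H$. We obtain

$$\mathbb P_\theta\big(W_{t^*}\ge\zeta\sqrt r-6\big)\ge\bar\Phi(\zeta)-4e^{-2\Lambda}\ge\delta+\Omega(\delta/\Lambda).$$

The last step uses $e^{-2\Lambda}\le\delta e^{-\Lambda}$ and the positive lower bound on the normal hazard rate over $[z_{\delta_0}-1,\infty)$.

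Suppose now that $\mathbb P_\theta(E_\theta)\ge1-\delta$. Then the intersection of $E_\theta$ with the event above has probability $\Omega(\delta/\Lambda)$. By optional stopping and (20),

$$\widetilde{\mathbb P}(E_\theta)=\mathbb E_\theta\big[Z_{t^*}\mathbf 1_{E_\theta}\big]\ge\Omega\Big(\frac\delta\Lambda\Big)\exp\Big(\zeta\sqrt r-\frac r2\Big).$$

Since $\sqrt r-\zeta=\beta+2/\Lambda$, the exponent is

$$\frac{\zeta^2-(\sqrt r-\zeta)^2}2=\frac{z_\delta^2-\beta^2}2+O(1).$$

We have $\delta e^{z_\delta^2/2}=\Omega(\Lambda^{-1/2})$ and $e^{-\beta^2/2}=\Lambda^7/\sqrt T$. Therefore

$$\widetilde{\mathbb P}(E_\theta)=\Omega\big(\Lambda^{11/2}/\sqrt T\big).$$

By (18), the set of such $\theta$ has measure $O(\Lambda^{-5})$. For large $T$ this is at most $2\Lambda^{-4}=2w/\Lambda$. ∎

### B.2 Very High Confidence (Proposition 7)

Both parts follow from one comparison between two instances.

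**Lemma 8.** *Let $\nu$ be an instance and suppose $144m_1^2\le q\le\frac12$. Obtain $\nu'$ from $\nu$ by independently replacing each treatment outcome by $1$ with probability $q$. For every algorithm and every $n\ge1$,*

$$\mathbb P_\nu(R_n\le m_0m_1n)\ge\frac12\quad\Longrightarrow\quad\mathbb P_{\nu'}\Big(R_n\ge\frac{nqm_0}{6m_1}\Big)\ge\frac14e^{-24qp_1n},$$

*where $m_0,m_1,p_1$ refer to $\nu$.*

*Proof.* Define $D_t$ relative to $\nu$. By (1), the event in the hypothesis is

$$E=\Big\{\sum_{t\le n}\big(e^{D_t}+e^{-D_t}\big)\le3n\Big\},$$

and $\sum_{t\le n}\pi_t\le3p_1n$ on $E$.

Count the treatment assignments in those rounds $t\le n$ for which $\sum_{s\le t}\pi_s\le3p_1n$. This count has mean at most $3p_1n$, and it equals $N_n(1)$ on $E$. Markov's inequality gives $\mathbb P_\nu(E,\ N_n(1)\le12p_1n)\ge\frac14$. Since $\nu'(1)\ge(1-q)\nu(1)$ as measures,

$$\mathbb P_{\nu'}(E)\ge\tfrac14(1-q)^{12p_1n}\ge\tfrac14e^{-24qp_1n}.$$

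On $E$, Cauchy–Schwarz gives

$$\sum_{t\le n}\frac{1-\pi_t}{\pi_t}=\frac{m_0}{m_1}\sum_{t\le n}e^{-D_t}\ge\frac{nm_0}{3m_1}.$$

The root second moment $m_1'$ of $\nu'(1)$ satisfies $m_1'\ge\sqrt q\ge12m_1$. On $E$, the regret for $\nu'$ is therefore at least

$$(m_1')^2\,\frac{nm_0}{3m_1}-2nm_0m_1'\ \ge\ \frac{nm_0(m_1')^2}{6m_1}\ \ge\ \frac{nqm_0}{6m_1}.\qquad∎$$

**Proof of Proposition 7(a).** Suppose that such constants exist. For small $\varepsilon>0$, take

$$\nu(0)=\mathrm{Bernoulli}(\tfrac12),\qquad \nu(1)=\mathrm{Bernoulli}(\varepsilon^2),\qquad q=\frac{1/2-\varepsilon^2}{1-\varepsilon^2}.$$

Then both arms of $\nu'$ are $\mathrm{Bernoulli}(\frac12)$, whatever the value of $\varepsilon$.

The assumed bound at $\nu$, with $\delta=\frac12$, gives the hypothesis of Lemma 8 for all large $n=T$. The assumed bound at $\nu'$, with $\delta=\frac18e^{-24qp_1T}$, then forces

$$\frac{Tqm_0}{6\varepsilon}\le K_{\nu'}\big(\log(8T)+24qp_1T\big).$$

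Letting $T\to\infty$ gives $m_0/(6\varepsilon)\le24K_{\nu'}$. This is false for small $\varepsilon$. ∎

**Proof of Proposition 7(b).** Suppose that such algorithms exist. Let $\nu(1)$ be the point mass at $\varepsilon$, let $\nu(0)=\mathrm{Bernoulli}(1-\alpha)$, and take $q=\frac12$. Choose $0<\varepsilon\le\frac1{17}$ and $0<\alpha\le\frac12$ so small that

$$\frac\rho{576\,\varepsilon^2}>2K_0\qquad\text{and}\qquad2K_0\alpha<\frac\rho{48}.$$

By (2) and (3), $0<\kappa(\nu)\le2\alpha$ and $0<\kappa(\nu')\le2$.

Let $n=\lfloor\rho\log T/(24p_1)\rfloor$, which is at most $T$ for large $T$. Then $m_0m_1n\ge(1-o(1))\,\rho\log T/48$. Since $R_n\le R_T$, the assumed bound at $\nu$ gives the hypothesis of Lemma 8. Hence, under $\nu'$,

$$R_T\ge\frac{nm_0}{12\varepsilon}\ge(1-o(1))\frac{\rho\log T}{576\,\varepsilon^2}>K_0\,\kappa(\nu')\log T$$

with probability at least $\frac14T^{-\rho/2}$. This exceeds $T^{-\rho}$ for large $T$, which contradicts the assumed bound at $\nu'$. ∎

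## Appendix C. Supporting Lemmas

### C.1 Concentration Results

Ville's inequality states that a nonnegative supermartingale started at one ever reaches $e^L$ with probability at most $e^{-L}$.

**Lemma 9.** *Let $U_t\in[0,1]$ be adapted, with conditional means $\bar U_t$. With probability at least $1-2e^{-L}$, for all $t$,*

$$\frac12\sum_{s\le t}\bar U_s-L\le\sum_{s\le t}U_s\le2\sum_{s\le t}\bar U_s+L.$$

*Proof.* By convexity, $e^{\pm U_t}\le1+(e^{\pm1}-1)U_t$. So $\exp\sum_{s\le t}(U_s-2\bar U_s)$ and $\exp\sum_{s\le t}(\frac12\bar U_s-U_s)$ are supermartingales. Apply Ville's inequality to each. ∎

**Lemma 10 (Freedman, 1975).** *Let $Z$ be a martingale started at zero, with increments bounded in absolute value by $c$ and with predictable variation $\langle Z\rangle$. For $v,x>0$,*

$$\mathbb P\big(\exists t:\ |Z_t|\ge\sqrt{2vx}+cx\ \text{ and }\ \langle Z\rangle_t\le v\big)\le2e^{-x}.$$

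### C.2 A Gaussian Tail Bound for Martingales

The next lemma supplies the exact normal quantile in both Theorem 4 and Theorem 5. Its proof is a quantitative form of the Skorokhod–Strassen embedding argument (Hall and Heyde, 1980).

**Lemma 11.** *Let $(\mathcal F_t)$ be generated by a sequence of random vectors. Let $\xi_t$ be martingale differences with conditional variances $\omega_t$, and put $W_t=\sum_{s\le t}\xi_s$ and $V_t=\sum_{s\le t}\omega_s$. Suppose that, for deterministic numbers $c>0$, $c_t\in[0,c]$ and $H\ge1$,*

$$|\xi_t|\le c_t\qquad\text{and}\qquad\sum_tc_t^2\omega_t\le c^4H\qquad\text{almost surely.}$$

*Then for all $r>0$ and $z\in\mathbb R$,*

$$\mathbb P\big(\exists t:\ |V_t-r|\le c^2\ \text{ and }\ W_t>z\sqrt r+3cH\big)\le\bar\Phi(z)+4e^{-H}.$$

*Proof.* We use Skorokhod's embedding in the following form (Durrett, 2019). Every centered law on $[-c_t,c_t]$ is the law of a Brownian motion at its exit time from an independently chosen subinterval of $[-c_t,c_t]$. The mean exit time equals the variance of the law.

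Take a Brownian motion $\mathcal W$, set $\Gamma_0=0$, and construct a copy of the underlying sequence recursively. Given the construction up to step $t-1$, embed the conditional law of $\xi_t$ in the Brownian motion restarted at $\Gamma_{t-1}$. Call the exit time $\Delta_t$ and put $\Gamma_t=\Gamma_{t-1}+\Delta_t$. Then draw the $t$-th random vector from its conditional law given the earlier vectors and given $\xi_t=\mathcal W_{\Gamma_t}-\mathcal W_{\Gamma_{t-1}}$. By the strong Markov property, the copy has the original law, and $W_t=\mathcal W_{\Gamma_t}$.

Let $\mathbb E_{t-1}$ and $\mathbb P_{t-1}$ condition on the construction up to step $t-1$. From any point of a subinterval of $[-c_t,c_t]$, the mean exit time is at most $c_t^2$. Hence

$$\mathbb E_{t-1}(\Delta_t-y)_+\le c_t^2\,\mathbb P_{t-1}(\Delta_t>y)\qquad\text{for all }y\ge0.$$

For $k\ge2$, multiplying by $k(k-1)y^{k-2}$ and integrating gives $\mathbb E_{t-1}\Delta_t^k\le kc_t^2\,\mathbb E_{t-1}\Delta_t^{k-1}$. Since $\mathbb E_{t-1}\Delta_t=\omega_t$, it follows that $\mathbb E_{t-1}\Delta_t^k\le k!\,c_t^{2(k-1)}\omega_t$. Summing the exponential series, for $\lambda=\pm1/(2c^2)$ we get

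$$\mathbb E_{t-1}e^{\lambda\Delta_t}\le1+\lambda\omega_t+2\lambda^2c_t^2\omega_t\le\exp\big(\lambda\omega_t+2\lambda^2c_t^2\omega_t\big).$$

By Ville's inequality, with probability at least $1-2e^{-H}$,

$$|\Gamma_t-V_t|\le2|\lambda|c^4H+\frac H{|\lambda|}=3c^2H\qquad\text{for all }t.$$

On this event, $|V_t-r|\le c^2$ implies $|\Gamma_t-r|\le4c^2H$.

The reflection principle, applied forward and backward from time $r$, gives

$$\mathbb P\Big(\sup_{y\ge0,\ |y-r|\le4c^2H}(\mathcal W_y-\mathcal W_r)>3cH\Big)\le2e^{-9H/8}\le2e^{-H}.$$

Outside these two exceptional events, the event in the lemma implies $\mathcal W_r>z\sqrt r$, which has probability $\bar\Phi(z)$. ∎
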